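\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\op}{o_{\Pr}(1)}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A Short Validity Proof for the\\ Quantile Mincer-Zarnowitz Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Quantile forecasts can be checked for autocalibration at many horizons and levels at once with the block bootstrap test of Fosten, Gutknecht and Pohle. This paper gives a short proof of their main theorem, that the test has asymptotically correct size. The sample and bootstrap estimators are treated as one weighted quantile regression, which is linearised by evaluating its score at finitely many points. This takes only a second moment bound on the weights, so the block structure plays no part in the linearisation. No empirical process theory is used and no bootstrap theorem is assumed. The proof covers estimated forecasts and all mixing rates and block lengths allowed in the original statement. It also shows that several of the original conditions can be dropped.
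\end{abstract}

\section{Introduction}

Value-at-risk and growth-at-risk forecasts are usually issued for several horizons and quantile levels together. \citet{FGP}, henceforth FGP, evaluate such forecasts by running a quantile Mincer-Zarnowitz regression for each horizon and level. They add up the squared distances of the coefficients from their ideal values and take critical values from the moving block bootstrap (MBB) of \citet{K89}. Their Theorem 1 says that the null rejection probability converges to the nominal level.\footnote{All references to the statements and proofs of FGP are to the preprint arXiv:2302.02747.}

The proof in FGP draws on a good deal of theory. It establishes consistency, obtains stochastic equicontinuity from bracketing bounds and the functional central limit theorem of \citet{DMR95}, and combines both with an approximate first order condition to linearise the estimator. Validity of the bootstrap for each regression, along with a second linearisation, is imported from \citet{GLN18}. The regressions are then joined by calculating their bootstrap covariances with a lemma of \citet{F98}.

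This paper replaces these steps with a direct argument based on three observations. First, a bootstrap sample is the original sample with weights that are independent of the data, and MBB weights have second moments of at most six. One variance inequality therefore serves for the sample and the bootstrap alike. Second, the score is a subgradient of a convex function, up to sign, so its values at finitely many fixed points locate the minimiser. This removes the need for a consistency proof, a first order condition or uniform convergence. Third, at a fixed point, the error from estimating the forecasting model is controlled by a first moment. What remains is the bootstrap of a single sample mean, which we also prove. Beyond elementary probability, we use only a covariance inequality and the central limit theorems of Ibragimov and of Lindeberg and Feller.

Nothing is lost in generality. FGP state their theorem for a mixing parameter $\epsilon>1$ and block lengths $l=o(P)$, where $P$ is the evaluation sample size. Their bootstrap step is written for $\epsilon>2$, and their covariance calculation carries a remainder of order $l^2/P$. The argument below covers the whole stated range.

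Within the earlier literature, the closest argument we know is that of \citet{SW13} for the circular block bootstrap of a scalar sample quantile. They use the monotonicity method of \citet{G71} and bound the bootstrap remainder under the joint law of data and resampling, as we do. They have no regressors or estimated parameters. The use of monotonicity and convexity in several dimensions goes back to \citet{J77}, \citet{P91}, \citet{N92} and \citet{HP93}, among others. Our version rests on an inequality familiar from \citet{M62} and bypasses the convexity lemma of that literature. Randomly weighted convex criteria are studied by \citet{BC03}, and the representation of block resampling by weights is also well known \citep[e.g.,][]{S10}. Our Lemma \ref{mean} on the sample mean is a known result \citep{R96}, and its proof follows the subsampling route of \citet{PRW99} and \citet{TPN19}. The contribution here is to combine these ideas so that one lemma handles the sample, the bootstrap and the estimated forecasts together.

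Section \ref{sec:opt} recalls the notion of optimality being tested. Section \ref{sec:test} describes the test and states the theorem, Section \ref{sec:ext} gives two extensions, and Section \ref{sec:con} concludes. The appendix contains the complete proof.

\section{Quantile Forecast Optimality}\label{sec:opt}

Let $\widehat y_{\tau,t,h}$ be a forecast of the $\tau$-quantile of $y_t$ made at date $t-h$. The horizon $h$ and the level $\tau$ range over finite sets $\mathcal H$ and $\mathcal T\subset(0,1)$.

\begin{definition}[Autocalibration]
A forecast $\widehat y_{\tau,t,h}$ is autocalibrated if it equals the conditional $\tau$-quantile of $y_t$ given $\widehat y_{\tau,t,h}$.
\end{definition}

There are $T=R+P$ observations. The last $P$ are used for evaluation, and we relabel their dates as $t=1,\dots,P$. A forecast may depend on a model parameter $\theta\in\Theta$, with population value $\theta^\dag_{\tau,h}$ and date-specific estimates $\widehat\theta_{\tau,t,h}$. Let $X_{\tau,t,h}(\theta)$ be the vector consisting of a one and the forecast at $\theta$. When $(h,\tau)$ is fixed we drop these indices and write
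\[
X_t=X_{\tau,t,h}(\theta^\dag_{\tau,h}),\qquad \widehat X_t=X_{\tau,t,h}(\widehat\theta_{\tau,t,h}).
\]
Forecasts without estimated parameters have $\widehat X_t=X_t$. Throughout, $|\cdot|$ is the Euclidean norm or its operator norm, and $\|\cdot\|_p$ is the $L_p$ norm.

\section{Quantile Mincer-Zarnowitz Test}\label{sec:test}

\subsection{Null Hypothesis}

Put $\psi(z)=\tau-1\{z\le0\}$, so that the tick loss is $\rho(z)=z\psi(z)$. For each $(h,\tau)$, the population coefficient $\beta^\dag=\beta_h^\dag(\tau)$ minimises $\E[\rho(y_t-X_t'\beta)-\rho(y_t)]$ over a parameter space $\mathcal B$. Autocalibration is assessed through the hypothesis
\[
H_0^{\mathrm{MZ}}:\quad \beta^\dag_h(\tau)=(0,1)'\quad\text{for all }(h,\tau)\in\mathcal H\times\mathcal T.
\]

\subsection{Test Statistic and Bootstrap}

For non-negative weights $w=(w_1,\dots,w_P)$, take any measurable choice of
\begin{equation}\label{est}
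\widehat\beta^{w}\in\arg\min_{\beta\in\mathcal B}\sum_{t=1}^P w_t\,\rho(y_t-\widehat X_t'\beta).
\end{equation}
Unit weights give the sample estimator $\widehat\beta$. Let $\widehat m$ stack the vectors $\widehat\beta-(0,1)'$ over all $(h,\tau)$. The test statistic is $\widehat U_{\mathrm{MZ}}=P|\widehat m|^2$.

As in FGP, let $P=K_bl$, and put $n=P-l$. Draw $I_1,\dots,I_{K_b}$ uniformly from $\{1,\dots,n\}$, independently of each other and of the data. The bootstrap sample consists of the outcomes and forecasts at the dates $I_i+1,\dots,I_i+l$, for $i=1,\dots,K_b$.\footnote{The proof is the same if the block $1,\dots,l$ is also admitted, so that there are $n=P-l+1$ blocks, or if all blocks are shifted back by one date.} The bootstrap estimator is thus \eqref{est} with
\begin{equation}\label{weights}
w_t=\#\{i:\ I_i<t\le I_i+l\},
\end{equation}
the same weights being used for every $(h,\tau)$. Let $\widehat m^b$ be the resulting analogue of $\widehat m$, and set $\widehat U^b_{\mathrm{MZ}}=P|\widehat m^b-\widehat m|^2$. For $\alpha\in(0,1)$, the critical value $c_{B,P,(1-\alpha)}$ is the empirical $(1-\alpha)$-quantile of $B$ conditionally independent draws of $\widehat U^b_{\mathrm{MZ}}$.

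\subsection{Assumptions and Asymptotic Validity}

We keep the numbering of FGP's assumptions but list only the parts that we use. Each is imposed for all $(h,\tau)$.\medskip

\noindent\textbf{A1}: The vector process $V_t$ collecting $y_t$ and all the $X_t$ is strictly stationary. Its strong mixing coefficients satisfy $a(k)=O(k^{-\epsilon/(\epsilon-1)})$ for some $\epsilon>1$.\medskip

\noindent\textbf{A2}: $\|X_t\|_p<\infty$, where $p=2\epsilon+2$.\medskip

\noindent\textbf{A3}: $\mathcal B$ is compact and contains $\beta^\dag$ in its interior.\medskip

\noindent\textbf{A4}: Given $X_t$, the outcome $y_t$ has a distribution function $F_t$ with density $f_t$. Almost surely, $f_t$ is bounded by a constant $\bar f$ and continuous at $X_t'\beta^\dag$.\medskip

\noindent\textbf{A5}: $J=\E[f_t(X_t'\beta^\dag)X_tX_t']$ is positive definite, and $\E[X_t\psi(e_t)]=0$ for $e_t=y_t-X_t'\beta^\dag$.\medskip

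\noindent\textbf{A6}: $|X_t(\theta_1)-X_t(\theta_2)|\le D_t|\theta_1-\theta_2|$ on $\Theta$, where $D_t=D(X_t)$ and $\E[D_t^2]<\infty$. Also, $\max_{t\le P}|\widehat\theta_t-\theta^\dag|=O_{\Pr}(R^{-1/2})$.\medskip

\noindent\textbf{A7}: As $T\to\infty$, we have $l\to\infty$, $l/P\to0$ and $P/R\to0$.\medskip

FGP impose the rate in A1 on the $\beta$-mixing coefficients, which dominate $a(k)$. As in their proof, stationarity and mixing refer to outcomes and forecasts jointly. The factor $D(X_t)$ is their $B(\mathbf X_{\tau_k,t,h})$.\footnote{One may instead read this factor as a function of the predictors underlying the forecast, with the density conditional on those predictors. The proof covers that reading too: the only link it needs between A4 and A6 is that the density of $y_t$ given $(X_t,D_t)$ is bounded by $\bar f$.} We do not need their conditions that the forecasts have a density, that $\mathcal B$ is convex, that $\Theta$ is compact, or that A2 holds away from $\theta^\dag$. Nor do we need their lower bound on $f_t$, which excludes conditional distributions with unbounded support.

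Let $s_t$ stack the vectors $J^{-1}X_t\psi(e_t)$ over all $(h,\tau)$, and let
\[
\Sigma=\lim_{P\to\infty}\mathrm{Var}\Big[P^{-1/2}\sum_{t=1}^Ps_t\Big].
\]
The proof shows that this limit exists and that $\sqrt P\,\widehat m\stackrel{d}{\to}N(0,\Sigma)$ under the null. Hence $\Sigma$ is the matrix that FGP assume to be positive definite, and the following result contains their Theorem 1.

\begin{theorem}\label{main}
Suppose that A1 to A7 hold and $\Sigma\neq0$. Under $H_0^{\mathrm{MZ}}$,
\[
\lim_{T,B\to\infty}\Pr\big(\widehat U_{\mathrm{MZ}}>c_{B,P,(1-\alpha)}\big)=\alpha .
\]
\end{theorem}

\section{Extensions}\label{sec:ext}

\subsection{Augmented and Multivariate Tests}

FGP also consider regressions with additional predictors, and joint tests for several series. The proof of Theorem \ref{main} does not use the dimension of $X_t$, the particular null value $(0,1)'$, or the fact that the regressions share an outcome. It therefore proves the following as well.

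\begin{corollary}
Consider finitely many quantile regressions that jointly satisfy A1 to A7, with $\Sigma\ne0$. Let $\widehat m$ stack the deviations of the estimates from hypothesised values, and resample all regressions with the same blocks. If the hypothesised values are correct, the test based on $P|\widehat m|^2$ and $P|\widehat m^b-\widehat m|^2$ has limiting rejection probability $\alpha$.
\end{corollary}

\subsection{Power against Fixed Alternatives}

The null hypothesis is not used in Lemma \ref{linear} or in showing that the critical value converges to a finite constant. If it fails, that lemma shows that $\widehat U_{\mathrm{MZ}}/P$ has a positive probability limit. This gives our last result.

\begin{corollary}
If A1 to A7 hold, $\Sigma\neq0$ and $H_0^{\mathrm{MZ}}$ is false, the rejection probability tends to one as $T,B\to\infty$.
\end{corollary}

\section{Conclusion}\label{sec:con}

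The validity of the quantile Mincer-Zarnowitz test follows from a pointwise expansion of a weighted score and the bootstrap of a sample mean. The expansion holds for any non-negative weights that are independent of the data, sum to $P$ and have bounded second moments. For other resampling schemes of this kind, only the result for the mean would need to be checked.

\appendix
\section*{Appendix}

Section \ref{sec:pre} states the three classical results we use and derives the variance inequality. Section \ref{sec:proofs} proves Theorem \ref{main}. The symbols $\Pr$, $\E$ and $\op$ refer to the joint law of data and weights, while $\Pr^b$, $\E^b$ and $\mathrm{Var}^b$ are conditional on the data. Constants $C$ may change from line to line but do not depend on $T$. We take $T$ large enough that $l\le P/2$.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Covariance inequality} \citep{I62,D68}. Let $2<q\le\infty$. If the real random variables $\xi$ and $\zeta$ are functions of $(V_s)_{s\le t}$ and $(V_s)_{s\ge t+k}$ respectively, then $|\mathrm{Cov}(\xi,\zeta)|\le12\,a(k)^{1-2/q}\|\xi\|_q\|\zeta\|_q$.\medskip

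\noindent\textbf{Mixing central limit theorem} \citep{I62}. Let $\xi_t$ be a fixed vector function of $V_t$ with mean zero. Suppose that $\|\xi_t\|_q<\infty$ and $\sum_ka(k)^{1-2/q}<\infty$ for some $q>2$. Then the covariance matrix of $k^{-1/2}\sum_{t=1}^k\xi_t$ has a limit $\Omega$, and this sum converges in law to $N(0,\Omega)$, possibly degenerate. (The vector case follows from the scalar case by the Cram\'er-Wold device.)\medskip

\noindent\textbf{Lindeberg-Feller theorem} \citep[Proposition 2.27]{V98}. Consider a triangular array whose rows $\xi_1,\dots,\xi_k$ are i.i.d.\ vectors, with $k\to\infty$. If $\mathrm{Var}[\xi_1]\to\Omega$ and $\E[|\xi_1|^21\{|\xi_1|>\eta\sqrt k\}]\to0$ for all $\eta>0$, then $k^{-1/2}\sum_i(\xi_i-\E\xi_i)\stackrel{d}{\to}N(0,\Omega)$.\medskip

With $p=2\epsilon+2$, A1 gives $a(k)^{1-2/p}=O(k^{-\epsilon^2/(\epsilon^2-1)})$, which is summable. Let $g_t=g(V_t)$ be a vector of fixed dimension, where $g$ may depend on $T$. For any real weights independent of the data,
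\begin{equation}\label{var}
\E\Big|\frac1{\sqrt P}\sum_{t=1}^Pw_t(g_t-\E g_t)\Big|^2\le C\,\|g_1\|_p^2\;\frac1P\sum_{t=1}^P\E[w_t^2].
\end{equation}
Indeed, for scalar $g$ the left side equals $P^{-1}\sum_{s,t}\E[w_sw_t]\,\mathrm{Cov}(g_s,g_t)$. Now use $|w_sw_t|\le(w_s^2+w_t^2)/2$ and the bound $\sum_s|\mathrm{Cov}(g_s,g_t)|\le C\|g_1\|_p^2$ from the covariance inequality. For vector $g$, sum over the coordinates.

Call weights \emph{admissible} if they are non-negative, independent of the data, sum to $P$, and satisfy $\E[w_t^2]\le C$ for all $t$. Unit weights are admissible. The MBB weight \eqref{weights} is binomial with $K_b$ trials and success probability at most $l/n$, with equality for $l<t\le n+1$. Writing $\mu_t=\E[w_t]$, we get
\begin{equation}\label{mu}
0\le\mu_t\le P/n\le2,\qquad \mu_t=P/n\ \text{ for all but at most $2l$ dates}.
\end{equation}
Thus $\E[w_t^2]\le\mu_t+\mu_t^2\le6$, and the MBB weights are admissible too.

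\section{Proofs of Lemmas and Theorem}\label{sec:proofs}

We state two lemmas, deduce Theorem \ref{main} from them, and then prove the lemmas.

\begin{lemma}\label{linear}
Assume A1 to A7, fix $(h,\tau)$, and let the weights be admissible. Put $\beta_u=\beta^\dag+u/\sqrt P$ and
\[
G(u)=\frac1{\sqrt P}\sum_{t=1}^Pw_t\widehat X_t\,\psi(y_t-\widehat X_t'\beta_u),\qquad
S^w=\frac1{\sqrt P}\sum_{t=1}^Pw_tJ^{-1}X_t\psi(e_t).
\]
\textbf{(i)} For each fixed $u$, $G(u)=J(S^w-u)+\op$.\smallskip

\noindent\textbf{(ii)} $\sqrt P(\widehat\beta^w-\beta^\dag)=S^w+\op$.
\end{lemma}

\begin{lemma}\label{mean}
Assume A1 to A7. Let $S=P^{-1/2}\sum_ts_t$ and $S^b=P^{-1/2}\sum_tw_ts_t$, with the MBB weights. Then $S\stackrel{d}{\to}N(0,\Sigma)$, and the conditional law of $S^b-S$ given the data converges weakly to $N(0,\Sigma)$ in probability.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{main}}: Apply Lemma \ref{linear}(ii) to each of the finitely many regressions, once with unit weights and once with MBB weights. Stacking gives
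\[
\sqrt P\,\widehat m=S+\op,\qquad \sqrt P(\widehat m^b-\widehat m)=S^b-S+\op,
\]
where only the first relation uses the null. A remainder $\Delta=\op$ is also negligible conditionally, since $\E[\Pr^b(|\Delta|>\eta)]=\Pr(|\Delta|>\eta)\to0$.

Let $F$ be the distribution function of $|Z|^2$, where $Z\sim N(0,\Sigma)$. As $\Sigma\ne0$, $|Z|^2$ is a positive combination of one or more independent $\chi^2_1$ variables. So $F$ is continuous, and strictly increasing on $[0,\infty)$. By Lemma \ref{mean} and continuous mapping, $\widehat U_{\mathrm{MZ}}\stackrel{d}{\to}|Z|^2$ and $\Pr^b(\widehat U^b_{\mathrm{MZ}}\le x)\to F(x)$ in probability for every $x$.

The empirical distribution function of the $B$ draws, evaluated at $x$, has conditional mean $\Pr^b(\widehat U^b_{\mathrm{MZ}}\le x)$ and conditional variance at most $1/B$. It therefore also tends to $F(x)$ in probability as $T,B\to\infty$. Let $c$ solve $F(c)=1-\alpha$. Since $F(c-\eta)<1-\alpha<F(c+\eta)$ for every $\eta>0$, it follows that $c_{B,P,(1-\alpha)}\to c$ in probability. By Slutsky's lemma, the rejection probability tends to $1-F(c)=\alpha$.\done

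\noindent\textbf{Proof of Lemma \ref{linear}}:\smallskip

\noindent\textbf{(i)} We first remove the estimation error. Let $\delta=(PR)^{-1/4}$, so that $\sqrt R\,\delta\to\infty$ and $\sqrt P\,\delta\to0$ by A7. By A6, with probability tending to one, $|\widehat X_t-X_t|\le\delta D_t$ for all $t\le P$. On this event, because $|\psi|\le1$ and $\psi$ is constant apart from a unit jump at zero,
\[
\big|\widehat X_t\psi(y_t-\widehat X_t'\beta_u)-X_t\psi(y_t-X_t'\beta_u)\big|
\le\delta D_t+|X_t|\,1\big\{|y_t-X_t'\beta_u|\le\delta|\beta_u|D_t\big\}.
\]
The right side does not involve $\widehat\theta_t$. By A4, its mean is at most
\[
\delta\,\E[D_t]+2\bar f\delta|\beta_u|\,\E[|X_t|D_t]\le C\delta,
\]
where we used A2, A6 and the Cauchy-Schwarz inequality. The weights are independent of the data and have bounded means. By Markov's inequality, replacing $\widehat X_t$ with $X_t$ thus changes $G(u)$ by $O_{\Pr}(\sqrt P\,\delta)=\op$.

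Now put $g_t=X_t\{\psi(y_t-X_t'\beta_u)-\psi(e_t)\}$. As the weights sum to $P$,
\[
G(u)=JS^w+\frac1{\sqrt P}\sum_{t=1}^Pw_t(g_t-\E g_t)+\sqrt P\,\E g_1+\op.
\]
We have $|g_t|\le|X_t|\,1\{|e_t|\le|X_t||u|/\sqrt P\}$, and $e_t\ne0$ almost surely. Hence $\|g_1\|_p\to0$ by A2 and dominated convergence, and the centred sum is $\op$ by \eqref{var}. Finally,
\[
\sqrt P\,\E g_1=-\E\Big[X_t\sqrt P\big\{F_t(X_t'\beta^\dag+X_t'u/\sqrt P)-F_t(X_t'\beta^\dag)\big\}\Big]\to-Ju
\]
by A4 and dominated convergence, with dominating function $\bar f|u||X_t|^2$.\medskip

\noindent\textbf{(ii)} Write $\widehat u=\sqrt P(\widehat\beta^w-\beta^\dag)$ and $L(u)=\sum_tw_t\rho(y_t-\widehat X_t'\beta_u)$. The tick loss satisfies $\rho(\tilde z)\ge\rho(z)+\psi(z)(\tilde z-z)$ for all $z,\tilde z$. Since the weights are non-negative and $\widehat\beta^w$ is a minimiser,
\begin{equation}\label{minty}
G(u)'(\widehat u-u)\ \ge\ L(u)-L(\widehat u)\ \ge\ 0\qquad\text{whenever }\beta_u\in\mathcal B.
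\end{equation}
We show that, if $\widehat u$ were far from $S^w$, this would fail at a grid point lying roughly between them.

Fix $\eta,M>0$. Let $\lambda>0$ be the smallest eigenvalue of $J$, and put $\gamma=\lambda/(3|J|+3)<1$. Choose a finite set $\mathcal U$ such that every point of the ball $\{|u|\le M+\eta\}$ is within $\gamma\eta$ of $\mathcal U$. By A3 and part (i), with probability tending to one,
\begin{equation}\label{grid}
\beta_u\in\mathcal B\quad\text{and}\quad|G(u)-J(S^w-u)|\le\gamma\eta\qquad\text{for all }u\in\mathcal U.
\end{equation}
Suppose that \eqref{grid} holds, $|S^w|\le M$ and $|\widehat u-S^w|\ge2\eta$. Write $\widehat u=S^w+(\eta+r)d$ with $|d|=1$ and $r\ge\eta$, and pick $u\in\mathcal U$ within $\gamma\eta$ of $S^w+\eta d$. Then
\[
G(u)=-\eta(Jd+z_1),\qquad \widehat u-u=r(d+z_2),
\]
with $|z_1|\le(|J|+1)\gamma$ and $|z_2|\le\gamma$. But
\[
(Jd+z_1)'(d+z_2)\ge\lambda-|J|\gamma-2(|J|+1)\gamma=\gamma>0,
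\]
so $G(u)'(\widehat u-u)<0$, contradicting \eqref{minty}. Therefore
\[
\limsup_{T\to\infty}\Pr(|\widehat u-S^w|\ge2\eta)\le\limsup_{T\to\infty}\Pr(|S^w|>M)\le C/M^2,
\]
where the last bound follows from A5 and \eqref{var}. Let $M\to\infty$.\done

\noindent\textbf{Proof of Lemma \ref{mean}}: By A2 and A5, $s_t$ has mean zero and a finite $p$th moment. The mixing central limit theorem gives the existence of $\Sigma$ and the first claim.

Next, $\E^b[S^b]-S=P^{-1/2}\sum_t(\mu_t-1)s_t$. By \eqref{var} with weights $\mu_t-1$, and by \eqref{mu}, its second moment is at most $C\{(l/n)^2+2l/P\}\to0$. It thus suffices to treat $S^b-\E^b[S^b]$. Write
\[
S^b=K_b^{-1/2}\sum_{i=1}^{K_b}Z_{I_i},\qquad Z_j=l^{-1/2}\sum_{t=j+1}^{j+l}s_t .
\]
Given the data, the $Z_{I_i}$ are i.i.d., and we check the two Lindeberg-Feller conditions. The $Z_j$ have a common law. The mixing central limit theorem gives $Z_1\stackrel{d}{\to}Z\sim N(0,\Sigma)$ and $\E|Z_1|^2\to\E|Z|^2$, so $|Z_1|^2$ is uniformly integrable as $l$ varies.

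For bounded continuous $\phi$,
\begin{equation}\label{lln}
\E^b[\phi(Z_{I_1})]=\frac1n\sum_{j=1}^n\phi(Z_j)\to\E[\phi(Z)]\quad\text{in }L_1 .
\end{equation}
Indeed, the average has mean $\E[\phi(Z_1)]\to\E[\phi(Z)]$. Its variance is at most $C\{l+\sum_ka(k)\}/n\to0$, since each block overlaps fewer than $2l$ blocks and the covariance inequality with $q=\infty$ applies to the rest. By truncation and uniform integrability, \eqref{lln} extends to continuous $\phi$ with $|\phi(z)|\le1+|z|^2$. Taking coordinates and their products gives the first of the two statements
\[
\mathrm{Var}^b[Z_{I_1}]=\Sigma+\op,\qquad \E^b\big[|Z_{I_1}|^21\{|Z_{I_1}|>K_b^{1/4}\}\big]=\op .
\]
The second holds because its left side has mean $\E[|Z_1|^21\{|Z_1|>K_b^{1/4}\}]$, which tends to zero by uniform integrability and $K_b\to\infty$.

Every subsequence has a further subsequence along which both limits hold almost surely. For each $\eta>0$ we eventually have $K_b^{1/4}\le\eta\sqrt{K_b}$. Along that further subsequence, the Lindeberg-Feller theorem therefore shows that the conditional law of $S^b-\E^b[S^b]$ tends to $N(0,\Sigma)$ almost surely. This proves convergence in probability along the full sequence.\done

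\end{document}
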